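# Bandits in Rugged Landscapes: Quantile Regret from Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

An online tuner that draws configurations at random pays a polynomial in $1/\rho$ to compete with the top-$\rho$ fraction of its search space. Mutating known configurations can be much faster, but existing guarantees rely on uphill moves or on a Markov chain that mixes. We give a guarantee that needs neither. For any reward function with values in $[0,1]$ and any fixed mutation oracle that is reversible with respect to the baseline distribution, we define the *capacity* of the top set. It is always at least $\rho$ and can be exponentially larger. We introduce IMWALK, a policy that stores three arms. With its budget tuned to the capacity, its expected cumulative quantile regret is $\tilde O(\ell^{5/2}\sqrt{T/\mathrm{cap}})$, where $\ell=\log(e/\rho)$. Without tuning, it is $\tilde O(\ell^5\sqrt T/\mathrm{cap})$ for all $\rho$ at once. When $\ell$ and $1/\mathrm{cap}$ exceed a constant multiple of $\log T$, every black-box learner has worst-case regret $\tilde\Omega(\min\{T,\ell\sqrt{T/\mathrm{cap}}\})$. As a consequence, one basin that mixes rapidly and keeps a share of the Gibbs measure at every temperature suffices for $\tilde O(\sqrt T)$ regret against the global optimum, even if the rest of the landscape is full of traps.

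## 1 Introduction

In online hyperparameter optimization, a configuration can be assessed only by serving it on live requests. Abraham, Nguyen and Devatine [1] model this as an infinitely many-armed bandit whose new arms come from an oracle. If each proposal is a top-$\rho$ configuration with probability at least $p_\rho$, their policy IMOSS has quantile regret $O(p_\rho^{-1/\beta}+T^{(1+\beta)/2})$, where $\beta\in(0,1)$ sets the growth of the active set.

Their experiments lead them to recommend oracles that mutate a good configuration. Their theorem does not explain this recommendation, because a mutation of a poor configuration is rarely excellent. The only coverage they guarantee for such an oracle comes from mixing in random draws, and it is smaller than $\rho$. Their experiments also show the weakness of mutation: the search stalls when several parameters must be right at once.

This raises the question of what replaces $p_\rho$ when good configurations are reached through chains of mutations, on a landscape with local optima. We show that an effective conductance does. We weight each mutation by the rarity of its worse endpoint and measure the capacity of the top set in the resulting electrical network. Our contributions are the following.

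- **An upper bound for every landscape.** For any fixed reversible oracle, IMWALK has regret $\sqrt{T/\mathrm{cap}}$ up to factors polylogarithmic in $T$ and $1/\rho$, when its budget is tuned (Theorem 1). It needs no knowledge of the network or of the distribution of rewards.
- **A lower bound.** For black-box learners, this rate is optimal in the worst case up to such factors, once $\log(1/\rho)$ and $1/\mathrm{cap}$ exceed a constant multiple of $\log T$ (Theorem 2).
- **Conditions for large capacity.** One short route to the top suffices if it is never much rarer than the configurations of similar or better quality, even when it goes downhill (Proposition 3). So does one rapidly mixing basin that keeps a share of the Gibbs measure (Proposition 4).

The main difficulty is that the weights of the network are unknown, and without mixing they cannot be estimated. We only need to overestimate them. The time that a reversible walk spends at a reward level certifies when an overestimate can safely be reduced, whether or not the walk has mixed.

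## 2 Related Work

**Infinitely many-armed bandits.** Quantile regret is due to Chaudhuri and Kalyanakrishnan [2]. For arms drawn from a reservoir, Zhu and Nowak [3] obtain the rate $\sqrt{T/\rho}$ up to logarithms and determine the price of not knowing $\rho$. Our division of a budget across scales is in the spirit of their work and of Hadiji [4].

**Noisy local search.** Ren et al. [5] assume that every configuration below the top improves by a fixed margin with a fixed probability. Benadè, Das and Lavastida [6] obtain polylogarithmic approximate regret when local search ends at an approximately optimal solution. Noisy annealing has been analyzed asymptotically [7] and for approximately convex objectives [8, 9]. Jiang, Zhu and Zhu [10] analyze evolutionary search under mixing assumptions on the mutation kernel.

**Multimodal sampling.** Our ideal weights are a noise-tolerant version of the $1/k$ ensemble of Hesselbo and Stinchcombe [11]. Penalizing frequently visited levels is the idea of Wang and Landau [12], whose convergence analysis relies on ergodicity [13]. Keeping a noisy estimate as part of the state is the pseudo-marginal device [14]. Tempering results [15, 16] require mixing within every component of a decomposition, and the share $q$ in Proposition 4 is a form of the persistence used in [15]. On trees, the closest idea is "go with the winners" [17]. The Dirichlet principle and path bounds are classical [18]. To our knowledge, a finite-time guarantee for learning such weights without mixing, and the resulting regret bound, are new.

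## 3 Online Optimization with a Mutation Oracle

Let $P_0$ be a baseline distribution on a search space $\mathcal X$. Serving $x$ returns an independent reward in $[0,1]$ with mean $\mu(x)$, where $\mu$ is any measurable function.

The learner obtains arms by drawing from $P_0$, or by drawing from a Markov kernel $Q(x,\cdot)$ at an arm $x$ that it already holds. Throughout, $X\sim P_0$ and $Y\sim Q(X,\cdot)$. We assume that $Q$ is **reversible**, meaning that $(X,Y)$ and $(Y,X)$ have the same law. An example is resampling one random coordinate under a product baseline. The learner is **black-box**: each draw gives it a fresh identifier, and it observes only rewards.

The learner serves one arm $x_t$ per round. Its regret against a target $v$ is
$$\mathcal R_T(v)=\sum_{t=1}^T\big(v-\mu(x_t)\big)_+ .$$
For $v=\mu_\rho:=\sup\{s:P_0(\mu\ge s)\ge\rho\}$, this is the cumulative $\rho$-regret of [1].

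Call $(v,\ell)$ **admissible** if $v\in[0,1]$, $\ell\ge1$ and $P_0(\mu\ge v)\ge e^{-\ell}$. The pair $(\mu_\rho,\log(e/\rho))$ is always admissible. For an admissible pair, set
$$\Delta(x)=(v-\mu(x))_+,\qquad W(x)=\frac1{P_0\big(\Delta\le(1+1/\ell)\Delta(x)\big)}\in[1,e^\ell].$$
Thus $W(x)$ is the rarity of configurations as good as $x$, when gaps are resolved to relative precision $1/\ell$. Writing $\wedge$ for the minimum, define
$$\mathcal D(f)=\mathbb E f(X)^2+\tfrac12\,\mathbb E\Big[\big(W(X)\wedge W(Y)\big)\big(f(X)-f(Y)\big)^2\Big],$$
$$\mathrm{cap}_\ell(v)=\inf\big\{\mathcal D(f):\ f:\mathcal X\to[0,1]\text{ measurable},\ f=1\text{ on }\{\mu\ge v\}\big\}.$$

This is the effective conductance between a source and the top set. Fresh draws connect the source to every configuration, and mutations connect configurations to each other. The definition gives
$$P_0(\mu\ge v)\le\mathrm{cap}_\ell(v)\le1 .$$
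The first inequality is an equality if $Q$ never moves. The capacity is nondecreasing in $\ell$.

Below, $c$ and $C$ denote positive universal constants, and $\tilde O,\tilde\Omega$ hide powers of $\log T$.

## 4 Infinitely Many-Armed Bandit with a Weighted Walk

IMWALK performs a binary search on the attainable reward. It tests each candidate value with a random walk that learns its own weights. Fix $T\ge3$ and let $L=\lceil5\log T\rceil$.

### 4.1 Evaluating an Arm

A test has a target $u\in[0,1]$, a tolerance $\varepsilon\in[1/(8T),1]$ and an integer $\ell\ge1$. Set
$$\theta=\frac1{10\ell},\qquad g(x)=\varepsilon+(u-\mu(x))_+ .$$
To **evaluate** $x$, take $s=1,\frac12,\frac14,\dots$ in turn. Serve $x$ for a fresh batch of $\lceil L/(\theta s)^2\rceil$ rounds, and compute $\hat g=\varepsilon+(u-\hat\mu)_+$ from the batch mean $\hat\mu$. Stop as soon as $\hat g\ge s$.

The arm is a **hit** if $\hat g\le3\varepsilon$. Its **level** is
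$$j=\big\lfloor\theta^{-1}\log(\hat g/\varepsilon)\big\rfloor\in\{0,\dots,m-1\},\qquad m=10\ell L .$$
Lower levels are better. Poor arms are evaluated quickly, since only relative accuracy is required.

### 4.2 Searching for a Hit

Given weights $w_0,\dots,w_{m-1}$, an **excursion** starts by drawing an arm from $P_0$ and evaluating it. A **step** from an arm at level $j$ tosses a fair coin.

- On heads, the excursion ends with probability $1\wedge(1/w_j)$, and otherwise stays put.
- On tails, it mutates the arm and evaluates the result. If the result has level $j'$, it moves there with probability $1\wedge(w_{j'}/w_j)$.

The current arm keeps its estimate. Any hit ends the whole search immediately.

**Algorithm 1: Search$(u,\varepsilon,\ell,R)$**

1. Set $n=\lceil RL\rceil$, $N=22nm$, $M=4\ell mL+1$, and $w_j=e^{\ell+1}$ for all $j$.
2. Perform at most $M$ **sweeps**, each as follows.
   - Run $n$ excursions in succession with the weights fixed. If a hit appears, return that arm.
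   - If all $n$ excursions end within $N$ steps in total, return *fail*.
   - Otherwise, interrupt after $N$ steps. With $V_j$ the number of steps taken from level $j$, update
   $$w_j\leftarrow w_j\exp\Big[\frac1L\Big(\frac1{2m}-\frac{V_j}N\Big)\Big]\quad\text{for all }j. \tag{1}$$
3. Return *fail*.

### 4.3 IMWALK

The only inputs are the horizon and a budget $B\in[1,T]$.

**Algorithm 2: IMWALK$(T,B)$**

1. Draw an incumbent from $P_0$. Set $a=0$ and $\delta=1$.
2. While $\delta B\ge L^5$, perform a **stage**.
   - For each $\ell\in\{1,2,4,\dots\}$ with $R:=\delta B/(\ell L)^5\ge1$, run Search$(a+\frac34\delta,\ \frac18\delta,\ \ell,\ R)$.
   - If some search returned an arm, make one such arm the incumbent and set $a\leftarrow a+\delta/4$.
   - Set $\delta\leftarrow3\delta/4$.
3. Serve the incumbent in all remaining rounds.

### 4.4 Theoretical Analysis

**Theorem 1.** *Let rewards lie in $[0,1]$, let $Q$ be reversible, and let $T\ge3$ and $1\le B\le T$. Simultaneously for all admissible $(v,\ell)$, IMWALK satisfies*
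$$\mathbb E\,\mathcal R_T(v)\le C\left(B\log^2T+\frac{(\ell\log T)^5\,T}{B\,\mathrm{cap}_\ell(v)}\right).$$
*In particular, if $\mathrm{cap}_\ell(v)\ge1/R$, a choice of $B$ depending only on $(T,\ell,R)$ gives*
$$\mathbb E\,\mathcal R_T(v)\le C\,\ell^{5/2}\sqrt{RT}\,\log^{7/2}T .$$

The choice $B=\sqrt T$ needs no knowledge of the instance and gives $\tilde O(\ell^5\sqrt T/\mathrm{cap})$.

The choice $B=T^{(1+\beta)/2}$ allows a direct comparison with IMOSS. Young's inequality gives $T^{(1-\beta)/2}/\mathrm{cap}\le\mathrm{cap}^{-1/\beta}+\sqrt T$. Up to factors polylogarithmic in $T/\rho$, we therefore obtain the bound of [1] with the capacity in place of $p_\rho$.

**Theorem 2.** *Let $T\ge3$ and $\ell,R\ge C\log T$. There is an instance with Bernoulli rewards and a reversible oracle in which $v=\mu_\rho$, for $\rho=e^{-\ell}$, satisfies $\mathrm{cap}_\ell(v)\ge1/R$, and every black-box learner has*
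$$\mathbb E\,\mathcal R_T(v)\ge c\,\min\Big\{T,\ \ell\sqrt{RT/\log T}\Big\}.$$

The tuned upper bound and the lower bound differ by a factor $O(\ell^{3/2}\log^4T)$. Both theorems are proved in Appendix A. Appendix C gives the memory and running time.

## 5 Landscapes of Large Capacity

We give two sufficient conditions for large capacity, proved in Appendix B. The learner does not need to know the route or the basin that they involve.

### 5.1 One Good Route

**Proposition 3.** *Let $(v,\ell)$ be admissible. Suppose there are random configurations $X_0,\dots,X_k$ such that:*

- *$\mu(X_k)\ge v$ almost surely;*
- *the law of $X_0$ is at most $\kappa P_0$;*
- *the law of each $(X_{i-1},X_i)$, off the diagonal, is at most $\kappa\,(W(x)\wedge W(y))\,P_0(dx)Q(x,dy)$.*

*Then $1/\mathrm{cap}_\ell(v)\le2\kappa(k+1)^2$.*

The rest of the landscape enters only through the distribution of mean rewards, which determines $W$.

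**A tree with dead ends.** Take a path with vertices at heights $0,\dots,D$. To each of its vertices of height at most $D-2$, attach a side path that climbs to height $D-1$ and stops. A vertex at height $i$ has mean $i/D$ and baseline mass proportional to $4^{-i}$. The oracle follows each upward edge with probability $1/8$, follows the downward edge with probability $1/2$, and otherwise stays. It is reversible.

The optimum has mass between $\frac9{16}4^{-D}$ and $4^{-D}$, so random search needs exponentially many draws. A noiseless hill climber started from $P_0$ takes the wrong turn at each fork with probability $1/2$. It succeeds with probability at most $\sum_i4^{-i}2^{-(D-1-i)}\le4\cdot2^{-D}$, so it needs exponentially many restarts.

Now take $(v,\ell)=(1,2D)$. At height $i$, $W$ is the inverse mass of the heights at least $i$. Each height has at most $D$ vertices, so the main path satisfies Proposition 3 with $\kappa=32D/3$. Hence $1/\mathrm{cap}=O(D^3)$, and IMWALK has regret $\tilde O(\mathrm{poly}(D)\sqrt T)$ against the optimum.

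### 5.2 One Good Basin

Let $\pi_b\propto e^{b\mu}P_0$ be the Gibbs measure at inverse temperature $b$. For $S\subseteq\mathcal X$, let $\nu_b=\pi_b(\cdot\mid S)$ and $\varphi_b=d\nu_b/dP_0$. The Metropolis chain for $\nu_b$ with proposal $Q$ has **relaxation time at most $\tau$** if, for all bounded $f$,
$$\mathrm{Var}_{\nu_b}f\le\tau\,\mathcal E_b(f),\qquad \mathcal E_b(f)=\tfrac12\,\mathbb E\big[(\varphi_b(X)\wedge\varphi_b(Y))(f(X)-f(Y))^2\big].$$

**Proposition 4.** *Let $\tau,\bar b\ge1$ and $q>0$. Suppose that, for every $b\in[0,\bar b]$, we have $\pi_b(S)\ge q$ and the relaxation time on $S$ is at most $\tau$. Let $v$ be the largest median of $\mu$ under $\nu_{\bar b}$, and let $\ell=2+\log(1/q)+2\tau\log\bar b$. Then $(v,\ell)$ is admissible, and*
$$\frac1{\mathrm{cap}_\ell(v)}\le\frac{e\tau}q\big(3+\sqrt\tau\log\bar b\big)^2,\qquad v\ge\mu_\rho-\frac{\log(2/(q\rho))}{\bar b}\quad\text{for every }\rho\in(0,1).$$

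**Corollary 5.** *Suppose these hypotheses hold for all $b\ge0$, and let $\mu^\star$ be the essential supremum of $\mu$ under $P_0$. With $B$ depending only on $(T,\tau,q)$,*
$$\mathbb E\,\mathcal R_T(\mu^\star)=\tilde O\big(\tau^{7/2}\sqrt{T/q}\big).$$

The size of the search space does not appear. The chain may leave $S$, and it may mix arbitrarily slowly outside $S$.

For example, let $S$ be a uniformly weighted grid with $d$ coordinates and $K$ values each, on which the reward is additive and $Q$ resamples one coordinate. Then $\nu_b$ is a product measure. The Efron–Stein inequality and the bound $s\wedge t\ge st$ on $[0,1]^2$ give $\tau\le dK$. If $Q$ makes this move only half of the time, then $\tau\le2dK$. The grid can therefore be one branch of an otherwise arbitrary conditional space, provided that it keeps a share $q$ of the Gibbs measure.

## 6 Practical Usage

**Unknown horizon.** Restart IMWALK on epochs of doubling length, with $B$ equal to the square root of the epoch length. Summing Theorem 1 gives $\tilde O(\ell^5\sqrt T/\mathrm{cap})$ at all times, with no input parameters. Unlike IMOSS, this version uses restarts.

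**Choosing an oracle.** The uniform mixture of $k$ reversible oracles is reversible, and its functional $\mathcal D$ is the average of theirs. Its capacity is therefore at least $1/k$ times the best individual capacity. Adding an oracle cannot destroy the guarantee, even if its moves lead into traps.

**Other proposal mechanisms.** A fixed oracle can be made reversible by a Metropolis–Hastings filter whenever its proposal density and the baseline density are computable. The filter uses no rewards. This covers a frozen Parzen estimator, for instance. Our theorems do not cover oracles that are refitted during the run.

## 7 Conclusion

For reversible mutation oracles, the capacity of the top set plays the role that its probability plays in random search. It bounds the quantile regret on every landscape. In the range of Theorem 2, it also determines the worst-case black-box regret up to factors polylogarithmic in $T/\rho$.

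Three questions remain. The optimal power of $\ell$ lies between $1$ and $5/2$. Our lower bound is a worst-case statement, so particular instances may be easier than their capacity suggests. Finally, we have not optimized the constants or run experiments, so the practical value of learning weights in this way is untested.

# Appendix

## A Theoretical Analysis

The proof of Theorem 1 uses three lemmas. Lemma 1 controls the accuracy and cost of an evaluation. Lemma 2 analyzes one excursion when the weights are overestimates. Lemma 3 shows that the update preserves this property until a hit is found. We then sum the regret over stages, and finally prove Theorem 2.

### A.1 Evaluations

Call an evaluation **accurate** if every batch that it uses satisfies $|\hat\mu-\mu(x)|\le\theta s$.

**Lemma 1.** *An evaluation is accurate with probability at least $1-e^{-L}$. Accurate evaluations with the same parameters have the following properties.*

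*(a) Evaluating $x$ takes at most $C\ell^2L/g(x)^2$ rounds.*

*(b) If $g(x)\le2\varepsilon$, then $x$ is a hit. If $x$ is a hit, then $\mu(x)\ge u-3\varepsilon$.*

*(c) If $u\le v$, $x$ is not a hit, and the level of $x'$ is at most that of $x$, then $\Delta(x')\le(1+1/\ell)\Delta(x)$.*

*Proof.* The evaluation stops once $s\le\varepsilon$, so it uses at most $L$ batches. By Hoeffding's inequality, it is inaccurate with probability at most $2Le^{-2L}\le e^{-L}$.

In an accurate evaluation, $|\hat g-g|\le\theta s$ in every batch. Continuing past scale $s$ therefore implies $g<(1+\theta)s$. Since also $g\le2$, the final scale is at least $g/3$. Summing the geometrically growing batch sizes gives (a).

At the final scale $s\le\hat g$, so
$$\frac g{1+\theta}\le\hat g\le\frac g{1-\theta}. \tag{2}$$
With $\theta\le1/10$, this gives (b).

For (c), the condition on levels gives $\hat g(x')\le e^\theta\hat g(x)$. By (2),
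$$g(x')\le\frac{(1+\theta)e^\theta}{1-\theta}\,g(x)\le(1+4\theta)\,g(x).$$
By (b), $g(x)>2\varepsilon$. Hence $\mu(x)<u$ and $g(x)\le2(u-\mu(x))\le2\Delta(x)$. It follows that
$$\mu(x')\ge\mu(x)-4\theta g(x)\ge\mu(x)-\Delta(x)/\ell. \qquad\square$$

**The clean process.** Consider the process in which each evaluation is drawn from its law conditioned on being accurate. Within a search, this law depends only on the configuration evaluated.

The real and clean processes can be coupled to agree until the first inaccurate evaluation. At most $T$ evaluations begin in the first $T$ rounds, so their expected regrets differ by at most $T^2e^{-L}\le1$. In Sections A.2–A.4 we work with the clean process, and let its searches run to completion even past round $T$.

### A.2 Excursions

Fix an admissible $(v,\ell)$ and a search with this $\ell$ and with $u\le v$. A **state** is a pair $z=(x,\hat g)$.

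Let $(Z,Z')$ be obtained by evaluating $X$ and $Y$ independently. This pair is exchangeable. Write $P$ for the law of $Z$, and $\widetilde Q$ for the kernel that mutates and then evaluates. Set
$$t_j=\max\big\{e^{-\ell},\ P(\text{level}\le j)\big\}.$$
Call the weights **safe** if $w_jt_j\ge1$ for all $j$. Safe weights are at least $1$.

**Lemma 2.** *With safe weights, an uninterrupted excursion takes at most $2w_jt_j$ steps from level $j$ in expectation. It finds a hit with probability at least $\mathrm{cap}_\ell(v)$.*

*Proof.* **Step 1: comparison with the ideal weights.** Let $w(z)=w_j$ if $z$ has level $j$ and is not a hit. On hits, let $w(z)=\max\{e^\ell,\max_jw_j\}$. We claim that
$$w(x,\hat g)\ge W(x). \tag{3}$$
For hits this follows from $W\le e^\ell$. Otherwise, Lemma 1(c) gives $P(\text{level}\le j)\le1/W(x)$. Since also $e^{-\ell}\le1/W(x)$, we get $w_j\ge1/t_j\ge W(x)$.

Until it finds a hit, the excursion follows the substochastic kernel $\Gamma$ defined by
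$$\Gamma F=F-\frac{F-AF}{2w},\qquad AF(z)=\int\big(w(z)\wedge w(z')\big)\big(F(z')-F(z)\big)\,\widetilde Q(z,dz').$$
Under $\Gamma$ a proposed hit is always accepted, because hits have the largest weight.

**Step 2: time spent at a level.** By exchangeability, $\Gamma$ is reversible with respect to the measure $wP$. Its row sums are $1-1/(2w)$. Hence $(wP)\Gamma=wP-P/2$. Telescoping gives, for every $k$,
$$\sum_{i<k}P\Gamma^i=2wP-2(wP)\Gamma^k\le2wP .$$
Stopping at hits can only reduce the number of visits. The states of level $j$ that are not hits have weight $w_j$ and $P$-mass at most $t_j$. This proves the first claim.

**Step 3: probability of a hit.** Let $F(z)$ be the probability of finding a hit from $z$ before the excursion ends. Then $F=1$ on hits, and $F=\Gamma F$ elsewhere. Therefore
$$(1-F)(F-AF)=0\quad\text{everywhere}.$$
Exchangeability gives $\mathbb E[AF(Z)]=0$ and
$$\mathbb E[F(Z)\,AF(Z)]=-\tfrac12\,\mathbb E\big[(w(Z)\wedge w(Z'))(F(Z)-F(Z'))^2\big].$$
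Integrating the identity against $P$, we find that the success probability is
$$\mathbb EF(Z)=\mathbb EF(Z)^2+\tfrac12\,\mathbb E\big[(w(Z)\wedge w(Z'))(F(Z)-F(Z'))^2\big]. \tag{4}$$

Let $f(x)$ be the average of $F(x,\hat g)$ over the evaluation of $x$. If $\mu(x)\ge v$, then $g(x)=\varepsilon$, so $f(x)=1$ by Lemma 1(b). Apply (3), and then Jensen's inequality conditionally on $(X,Y)$. The right side of (4) is at least $\mathcal D(f)\ge\mathrm{cap}_\ell(v)$. $\square$

### A.3 Learning the Weights

**Lemma 3.** *Suppose $(v,\ell)$ is admissible, $u\le v$, $R\ge1/\mathrm{cap}_\ell(v)$ and $(\ell L)^5\le T$. Then Search$(u,\varepsilon,\ell,R)$ fails with probability $O(T^{-4})$.*

*Proof.* **Step 1: the weights stay safe.** Let $\phi_j=(w_jt_j)^{-L}$ and $\Phi=\sum_j\phi_j$. Initially $\Phi\le me^{-L}$, whereas unsafe weights have $\Phi>1$.

For the analysis, apply (1) after every sweep, including one that ends the search. Freeze $\Phi$ once the search has ended or the weights are unsafe. The update reads
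$$\phi_j'=\phi_j\exp\Big(\frac{V_j}N-\frac1{2m}\Big),\qquad0\le V_j\le N .$$

Condition on the past at the start of a sweep with safe weights. There are two cases.

- If $w_jt_j>e$, then $\phi_j'\le e^{1-L}$.
- If $w_jt_j\le e$, Lemma 2 gives $\mathbb EV_j\le2en$. Since $e^y\le1+2y$ on $[0,1]$ and $N\ge8enm$,
$$\mathbb Ee^{V_j/N}\le1+\frac{4en}N\le e^{1/(2m)} .$$
Thus $\mathbb E\phi_j'\le\phi_j$.

Each sweep therefore raises $\mathbb E\Phi$ by at most $me^{1-L}$. By Markov's inequality, the weights ever become unsafe with probability at most $(M+1)me^{1-L}$.

**Step 2: a completed sweep finds a hit.** With safe weights, Lemma 2 shows that $n$ excursions all end without a hit with probability at most $(1-\mathrm{cap}_\ell(v))^n\le e^{-L}$. Over all sweeps, this contributes at most $Me^{-L}$.

**Step 3: not every sweep is interrupted.** An interrupted sweep has $\sum_jV_j=N$, so it lowers $\sum_j\log w_j$ by exactly $1/(2L)$. After $M$ interrupted sweeps, this sum would equal
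$$m(\ell+1)-\frac M{2L}<0 .$$
Some weight would then be below $1$, so the weights would be unsafe.

Outside the events of Steps 1 and 2, the search therefore returns a hit. These events have total probability $O((\ell L)^3e^{-L})=O(T^{-4})$. $\square$

### A.4 Proof of Theorem 1

Fix an admissible $(v,\ell)$. Rounding $\ell$ up to a power of two preserves admissibility and does not decrease the capacity. We may thus assume that $\ell$ is a power of two, at the cost of a constant factor. Set
$$\delta_\star=\frac{(\ell L)^5}{B\,\mathrm{cap}_\ell(v)} .$$

Every stage has $\delta\ge1/T$. There are $O(L)$ stages, each with $O(L)$ searches. Every stage with $\delta\ge\delta_\star$ includes a search with this $\ell$, with $R\ge1/\mathrm{cap}_\ell(v)$, and with $(\ell L)^5\le T$. By Lemma 3, outside an event of probability $O(LT^{-4})$, each such search succeeds whenever its target is at most $v$. The excluded event contributes $O(1)$ to the expected regret.

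**The incumbent.** Its mean is always at least $a$. Indeed, by Lemma 1(b), a returned arm has mean at least $a+\frac34\delta-\frac38\delta\ge a+\frac14\delta$.

We also claim that, before and after every stage,
$$v\le a+\max\{\delta,\delta_\star\}. \tag{5}$$
This holds initially. A stage with $\delta<\delta_\star$ preserves it, because $a$ does not decrease. In a stage with $\delta\ge\delta_\star$, a success leaves $a+\delta$ unchanged, and a failure implies $v<a+\frac34\delta$. Both outcomes preserve (5).

When the stages end, $\delta<L^5/B\le\delta_\star$. The incumbent then incurs regret at most $\delta_\star$ per round.

**The searches.** In a stage, $u=a+\frac34\delta$ and $\varepsilon=\delta/8$. By (5), serving $x$ costs
$$\Delta(x)\le(u-\mu(x))_++\frac\delta4+\delta_\star\le2g(x)+\delta_\star . \tag{6}$$
A search with any parameters $(\ell',R)$ makes at most $M(N+n)=O(R\ell'^3L^4)$ evaluations. By Lemma 1(a), the sum of $g$ over the rounds of one evaluation is $O(\ell'^2L/\varepsilon)$. The sum of $g$ over the whole search is therefore
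$$O\big(R(\ell'L)^5/\varepsilon\big)=O(B).$$

**Total.** Summing (6) over the $O(L^2)$ searches and adding the incumbent's rounds gives
$$\mathbb E\,\mathcal R_T(v)\le CBL^2+T\delta_\star ,$$
which is the first bound. For the second, take $B=\ell^{5/2}L^{3/2}\sqrt{RT}$ if this is at most $T$. Otherwise the claim follows from $\mathcal R_T(v)\le T$. $\square$

### A.5 Proof of Theorem 2

**Step 1: the instance.** Let
$$D_0=\lceil\log_2(100T)\rceil,\qquad p=\max\Big\{\frac{3D_0}R,\ \frac1{4T}\Big\}.$$
If the constant in the hypothesis is large enough, then $p\le1/4$, $\ell\ge4D_0$ and $\ell\ge\log(400T^2)$. Let $D\le D_0$ be the least integer with $(2p)^D\le1/(100T)$.

Take $\mathcal X=\{0,\dots,D\}$ and $P_0(i)\propto(2p)^i$. The oracle moves up with probability $p$ and down with probability $1/2$, when these moves exist, and otherwise stays. It is reversible. The normalizing constant lies in $[1,2]$, so
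$$e^{-\ell}\le\frac1{400T^2}\le P_0(D)\le\frac1{100T}.$$

Let $\eta=\min\{1/(30\sqrt{pT}),\,1/\ell\}$, and use Bernoulli rewards with
$$\mu(i)=\tfrac14+\eta i\quad(i<D),\qquad\mu(D)=v=\tfrac14+\tfrac12\eta\ell .$$
All means lie in $[\frac14,\frac34]$, and $\eta\ell/4\le\Delta(i)\le\eta\ell/2$ for $i<D$. In particular, $v=\mu_\rho$ for $\rho=e^{-\ell}$.

**Step 2: its capacity.** For $i<D$ we have $\Delta(i)/\ell<\eta$. Hence
$$W(i)=\frac1{P_0(\{i,\dots,D\})}\ge\frac1{2P_0(i)} .$$
If $f(D)=1$, the Cauchy–Schwarz inequality gives
$$\mathcal D(f)\ge\frac12f(0)^2+\frac p2\sum_{i<D}\big(f(i+1)-f(i)\big)^2\ge\frac1{2+2D/p}\ge\frac p{3D}\ge\frac1R .$$

**Step 3: change of measure.** Consider a null instance with the same $P_0$ and $Q$, in which every reward is Bernoulli$(1/4)$. There, the choices of a black-box learner are independent of the hidden configurations. Since $P_0$ is stationary for $Q$, every served arm has law $P_0$. Under the null, the learner ever serves $D$ with probability at most $1/100$.

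Compare the joint laws of configurations and observations in the two instances. We use the chain rule, the bound $\mathrm{kl}(\frac14,s)\le\frac{16}3(s-\frac14)^2$ on $[\frac14,\frac34]$, and $\sum_ii^2(2p)^i\le24p$. The divergence of the null law from the true law is at most
$$\frac{16}3\,T\Big(24p\eta^2+\frac14P_0(D)\Big)\le\frac{16}3\Big(\frac{24}{900}+\frac1{400}\Big)<0.16 .$$
By Pinsker's inequality, the two laws are within $0.29$ in total variation. In the true instance, the learner thus never serves $D$ with probability at least $0.7$. Its expected regret is at least
$$0.7\cdot\frac{T\eta\ell}4\ge c\min\Big\{T,\ \ell\sqrt{RT/\log T}\Big\}. \qquad\square$$

## B Capacity Estimates

**Proof of Proposition 3.** Let $f=1$ on $\{\mu\ge v\}$. Telescope along the route, and apply Cauchy–Schwarz and the domination hypotheses to each term:
$$1=\mathbb Ef(X_0)+\sum_{i=1}^k\mathbb E\big[f(X_i)-f(X_{i-1})\big]\le\sqrt{\kappa\mathcal D(f)}+k\sqrt{2\kappa\mathcal D(f)} .$$
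The right side is at most $(k+1)\sqrt{2\kappa\mathcal D(f)}$. $\square$

**Proof of Proposition 4.**

**Step 1: fluctuations of the reward.** Write $\sigma_b^2=\mathrm{Var}_{\nu_b}\mu$. With $h=|\mu(x)-\mu(y)|$, we have
$$\varphi_b(x)\wedge\varphi_b(y)\le\big(\varphi_b(x)+\varphi_b(y)\big)e^{-bh},\qquad h^2e^{-bh}\le1/b^2 .$$
Thus $\mathcal E_b(\mu)\le1/b^2$, and
$$\sigma_b^2\le\min\{1/4,\ \tau/b^2\}. \tag{7}$$

**Step 2: admissibility.** Differentiating in $b$ and using (7) gives
$$\mathrm{KL}(\nu_{\bar b}\,\|\,\nu_0)=\int_0^{\bar b}b\,\sigma_b^2\,db\le\tfrac18+\tau\log\bar b .$$
The set $G=\{\mu\ge v\}$ has $\nu_{\bar b}(G)\ge1/2$. By data processing, the divergence is at least $\frac12\log(1/\nu_0(G))-\log2$. Hence $P_0(G)\ge q\,\nu_0(G)\ge e^{-\ell}$.

**Step 3: $W$ dominates every Gibbs measure.** Let $\mu(x)<v$ and $Z_b=\mathbb Ee^{b\mu(X)}$. The definition of $W$ and admissibility give
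$$Z_b\ge\frac{e^{b(\mu(x)-\Delta(x)/\ell)}}{W(x)}\qquad\text{and}\qquad Z_b\ge e^{bv-\ell}.$$
Use the first bound when $b\Delta(x)\le\ell$ and the second otherwise. In both cases $e^{b\mu(x)}/Z_b\le eW(x)$, so $\varphi_b(x)\le eW(x)/q$.

Now let $f=1$ on $G$. In any pair on which $f$ differs, the point with the smaller mean lies outside $G$, and it also has the smaller value of $W$. Therefore $\mathcal E_b(f)\le e\mathcal D(f)/q$, and
$$\mathrm{Var}_{\nu_b}f\le s^2:=\frac{e\tau\mathcal D(f)}q\qquad\text{for all }b\le\bar b .$$

**Step 4: integration over temperatures.** At $b=0$, we have $\mathbb E_{\nu_0}f\le\sqrt{\mathcal D(f)/q}\le s$. At $b=\bar b$, the function $f$ equals $1$ with probability at least $1/2$, so $1-\mathbb E_{\nu_{\bar b}}f\le\sqrt2\,s$. In between,
$$\frac d{db}\,\mathbb E_{\nu_b}f=\mathrm{Cov}_{\nu_b}(f,\mu)\le s\,\sigma_b .$$
Integrating with (7) yields
$$1\le s\big(1+\sqrt2+\tfrac12+\sqrt\tau\log\bar b\big)\le s\big(3+\sqrt\tau\log\bar b\big),$$
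which is the capacity bound.

Finally, $Z_{\bar b}\ge\rho e^{\bar b\mu_\rho}$ implies $\nu_{\bar b}(\mu<\mu_\rho-h)\le e^{-\bar bh}/(q\rho)$. Taking $h=\log(2/(q\rho))/\bar b$ gives the bound on $v$. $\square$

**Proof of Corollary 5.** We may assume $\tau\le T$ and $1/q\le T$, since the claim is trivial otherwise. Because $\nu_b\le\pi_b/q$, we have $\mathbb E_{\nu_b}\mu\to\mu^\star$ as $b\to\infty$. By (7),
$$\mu^\star-\mathbb E_{\nu_{\bar b}}\mu=\int_{\bar b}^\infty\sigma_b^2\,db\le\frac\tau{\bar b}.$$
Take $\bar b=2\tau T$. Markov's inequality gives $v\ge\mu^\star-1/T$, so $\mathcal R_T(\mu^\star)\le\mathcal R_T(v)+1$. Proposition 4 gives $\ell=O(\tau\log T)$ and $1/\mathrm{cap}_\ell(v)=O(\tau^2\log^2T/q)$. Theorem 1 completes the proof. $\square$

## C Complexity Analysis

IMWALK stores the incumbent, the current arm and one proposal. During a search it also stores $m=O(\ell\log T)$ weights and counters.

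A search makes $O(R\ell^3L^4)=O(\delta B/(\ell^2L))$ steps and oracle calls. Both $\delta$ and $\ell$ range over geometric sequences, so the whole run makes $O(B)$ of them. With $B=\sqrt T$, the policy admits $O(\sqrt T)$ configurations, as IMOSS does with $\beta=1/2$.

A weight update costs $O(m)$ operations and follows $N\ge m$ steps. Apart from the oracle calls, the run therefore uses $O(T)$ arithmetic operations.
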